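# Sharp Minimax Regret of Locally Private Nonparametric Contextual Bandits with Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax regret of Lipschitz contextual bandits under a margin condition and local differential privacy (LDP). With $n$ users, $K$ arms, dimension $d$, margin exponent $\beta\le d$ and any budget $\varepsilon$, it is
$$
n\Big[1\wedge\Big\{\Big(\frac{K(e^\varepsilon+1)}{n(e^\varepsilon-1)^2}\Big)^{\frac1{2+2d}}\vee\Big(\frac Kn\Big)^{\frac1{2+d}}\Big\}\Big]^{1+\beta}.
$$
This closes the gaps in $K$, $\varepsilon$ and $\log n$ left by Ma, Jiang, Zhao, Yang and Yu (2025), and disproves their conjecture on the dependence on $\varepsilon$. We also determine the minimax regret when auxiliary datasets are available under covariate shift and heterogeneous LDP constraints. The rate solves one explicit equation, and the constants do not depend on the number of arms or of datasets. The equation shows that the value of auxiliary data is discounted by a factor that can be as large as $\log K$.

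*Keywords:* local differential privacy, contextual bandits, margin condition, minimax regret, transfer learning

## 1 Introduction

In a contextual multi-armed bandit (MAB), a server chooses an action for each arriving user from that user's covariates and learns from the reward. In medicine and recommendation, both covariates and rewards are sensitive. Local differential privacy (LDP; Duchi et al., 2018) protects them by letting the server see only a randomized report from each user.

Without privacy, nonparametric contextual MAB under a margin condition was studied by Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). Ma et al. (2025) introduced its LDP version. They showed that the regret per user is of order $N^{-(1+\beta)/(2+2d)}$, with an effective sample size $N$ between
$$
\frac{n\varepsilon^2}{K^2\log n}\wedge\Big(\frac{n}{K\log n}\Big)^{\frac{2+2d}{2+d}}
\qquad\text{and}\qquad
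n(e^\varepsilon-1)^2\wedge n^{\frac{2+2d}{2+d}}. \tag{1}
$$
They left the dependence on $K$ open and conjectured that $(e^\varepsilon-1)^2$ is the correct dependence on the budget.

Two other works are close to this problem. Chen and Rakhlin (2025) treat private Lipschitz contextual bandits without a margin condition. Richard (2026) finds the private minimax regret for finitely many contexts, for every $\varepsilon$ and up to a factor $\sqrt{\log K}$. His rate already exhibits the scaling $e^\varepsilon$, and on a fixed grid it corresponds to our case $\beta=0$, up to the logarithm. It does not cover the faster rates for $\beta>0$, or auxiliary data.

A server often also holds logs from related populations. Transfer under covariate shift was studied without privacy by Suk and Kpotufe (2021) and, for fixed $K$, by Cai et al. (2024). For context-free bandits with logs, Cheung and Lyu (2024) and Sentenac et al. (2025) give bounds that are tight up to logarithms. The private transfer bounds of Ma et al. (2025) have all the gaps in (1), and their constants depend on the number $M$ of datasets.

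These results leave three questions. *(i) How does the minimax regret depend on $K$ and $\varepsilon$ under a margin condition? (ii) Are the logarithmic factors necessary? (iii) What are auxiliary data worth when $K$ and $M$ are large?*

Our contributions are as follows. *(i)* We prove matching lower and upper bounds for all $n$, $K$ and $\varepsilon$. *(ii)* We do the same with auxiliary data, uniformly in $M$ and in the sizes, budgets and exploration coefficients of the datasets. No factor $\log n$ is needed, but a logarithm of size up to $\log K$ is. *(iii)* We give a policy that attains these rates without knowing $\beta$. Under additional conditions, it also adapts to the transfer parameters.

Section 2 treats the target problem, Section 3 adds auxiliary data, and Section 4 concludes. The proofs are in the supplement that follows.

**Notation.** We write $[K]=\{1,\dots,K\}$, and use $\wedge$ and $\vee$ for minimum and maximum. The set $\mathbb B(x,r)$ is a Euclidean ball, whereas $\operatorname{dist}$ is measured in the supremum norm. Constants $c,C$, including those implicit in $\asymp$, depend only on $d$ and the class constants $C_L,\underline c,C_\beta,C_\gamma,\bar\gamma$ introduced below. For $p\ge0$, let
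$$
\psi_\varepsilon=\frac{(e^\varepsilon-1)^2}{e^\varepsilon+1},\qquad \phi_\varepsilon(p)=p\wedge\psi_\varepsilon p^2,
$$
with $\psi_\infty=\infty$ and $\infty\cdot0=0$. Thus $\psi_\varepsilon\asymp\varepsilon^2$ for $\varepsilon\le1$ and $\psi_\varepsilon\asymp e^\varepsilon$ for $\varepsilon\ge1$. We often use
$$
\tau\phi_\varepsilon(p)\le\phi_\varepsilon(\tau p)\le\tau^2\phi_\varepsilon(p),\qquad \tau\ge1. \tag{2}
$$

## 2 Contextual Bandits under Local Privacy

### 2.1 Preliminaries

**Definition 2.1 (Local differential privacy).** A channel $\mathsf M$ is $\varepsilon$-LDP if $\mathsf M(E\mid z)\le e^\varepsilon\mathsf M(E\mid z')$ for all inputs $z,z'$ and events $E$. The value $\varepsilon=\infty$ imposes no constraint.

Let $\mathcal X=[0,1]^d$ and $K\ge2$. Users $t\in[n]$ have i.i.d. vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$ with law $\mathrm P$ on $\mathcal X\times[0,1]^K$. The reward functions are $f_k(x)=\mathbb E[Y^{(k)}\mid X=x]$.

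The server's history $\mathcal F_{t-1}$ consists of its random seed and all earlier reports. From this history, the server chooses a possibly randomized rule $\pi_t$ and an $\varepsilon$-LDP channel. User $t$ pulls $A_t=\pi_t(X_t)$ and sends the record $(X_t,A_t,Y_t^{(A_t)})$ through the channel. We denote the class of such policies by $\Pi(\varepsilon)$. With $f_{(1)}=\max_kf_k$, the regret is
$$
R_n(\pi)=\sum_{t=1}^n\mathbb E\big[f_{(1)}(X_t)-f_{A_t}(X_t)\mid\mathcal F_{t-1}\big].
$$

### 2.2 Minimax Regret

Let $S$ be the support of $\mathrm P_X$. Let $f_{(2)}(x)$ be the largest value $f_k(x)$ strictly below $f_{(1)}(x)$, or $f_{(1)}(x)$ if there is none. For $0\le\beta\le d$, the class $\Lambda(K,\beta)$ consists of the laws satisfying the following assumptions.

**Assumption 2.2 (Smoothness).** $|f_k(x)-f_k(x')|\le C_L\|x-x'\|_2$ for all $k$ and $x,x'\in\mathcal X$.

**Assumption 2.3 (Bounded density).** $\underline c\,r^d\le\mathrm P_X(\mathbb B(x,r))\le\bar c\,r^d$ for all $x\in S$ and $r\in(0,1]$.

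**Assumption 2.4 (Margin).** $\mathrm P_X(0<f_{(1)}-f_{(2)}\le\Delta)\le C_\beta\Delta^\beta$ for all $\Delta>0$.

We impose Assumption 2.3 on the support, as Cai et al. (2024) do, whereas Ma et al. (2025) state it on all of $\mathcal X$. Our upper bounds cover their smaller class. For $\beta\le1$ our lower bounds do too, since they use a uniform $\mathrm P_X$.

For $\beta>1$ the smaller class is degenerate (compare Audibert and Tsybakov, 2007). In that class, the gradient of $1\wedge(f_{(1)}-f_k)/u$ has $L_1$ norm $O(u^{\beta-1})$. Letting $u\to0$ in the Poincaré inequality shows that each arm is optimal either everywhere or almost nowhere.

For the lower bounds only, the class constants must leave room for hard instances. We assume
$$
\underline c\le(16\sqrt d)^{-d},\qquad \bar c\ge8^d,\qquad C_\beta\ge2d\{16/(1\wedge C_L)\}^d. \tag{3}
$$
Define
$$
h_0=1\wedge\Big\{\Big(\frac{K}{n\psi_\varepsilon}\Big)^{\frac1{2+2d}}\vee\Big(\frac Kn\Big)^{\frac1{2+d}}\Big\}. \tag{4}
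$$

**Theorem 2.5 (Lower bound).** Under (3), for all $n\ge1$, $K\ge2$ and $\varepsilon\in(0,\infty]$,
$$
\inf_{\pi\in\Pi(\varepsilon)}\ \sup_{\Lambda(K,\beta)}\mathbb E R_n(\pi)\ge c\,nh_0^{1+\beta}.
$$

**Theorem 2.6 (Upper bound).** Algorithm 1 below, with $L=\lfloor\log_2(1/h_0)\rfloor$, belongs to $\Pi(\varepsilon)$. For every $\mathrm P\in\Lambda(K,\beta)$ it satisfies
$$
\mathbb ER_n(\pi)\le C\,nh_0^{1+\beta}.
$$
If it is instead run with $w_\ell\equiv w=\log(6Kn/\alpha)$, where $\alpha\in(0,1)$, then with probability at least $1-\alpha$ the same bound holds for $R_n(\pi)$, with $K$ replaced by $Kw$ in (4).

For $\varepsilon\le1$ and $n\varepsilon^2\ge K$, the minimax regret is therefore of order $n(n\varepsilon^2/K)^{-(1+\beta)/(2+2d)}$. Neither side of (1) has the correct power of $K$.

For $\varepsilon\ge1$ the budget enters through $e^\varepsilon$, so the conjectured $e^{2\varepsilon}$ is unattainable. For example, take $K=2$ and $e^\varepsilon=n^{d/(4+2d)}$. The conjecture predicts the non-private rate, but the regret is larger by a factor $n^{d(1+\beta)/\{4(1+d)(2+d)\}}$. For large $n/K$, privacy costs only a constant factor exactly when $\varepsilon\ge\frac{d}{2+d}\log(n/K)-O(1)$.

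### 2.3 Upper Bound Methodology

#### 2.3.1 Overview

Each arm has its own partition of $\mathcal X$ and its own upper confidence function. The server plays optimistically and refines an arm's partition where that arm has been played often, in the spirit of contextual zooming (Slivkins, 2014). As in MOSS (Audibert and Bubeck, 2009), the confidence level falls to a constant at the critical scale.

Following Richard (2026), the server sends a deterministic rule, and the user reports a binarized reward by unary encoding. The server then knows which arm each coordinate of the report describes, which saves a factor $K$.

#### 2.3.2 Partitioning

A *bin* of depth $\ell$ is a cell of the dyadic partition of $\mathcal X$ with side $s_\ell=2^{-\ell}$. A bin may meet $S$ and still have almost no mass, so data for a bin $B$ are collected on its enlargement
$$
B^+=\{x\in\mathcal X:\operatorname{dist}(x,B)\le s_\ell\}.
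$$
If $B$ is within distance $s_\ell/2$ of $S$, then $\mathrm P_X(B^+)\ge\underline c(s_\ell/2)^d$. We write $H=1\vee\sqrt d\,C_L$, which is a Lipschitz constant of each $f_k$ in the supremum norm.

#### 2.3.3 Estimating Reward Functions

The server announces a finite set $\mathcal J$ of labels. A user computes a label $J\in\mathcal J\cup\{\varnothing\}$ from the record and draws $Y'\sim\mathrm{Bernoulli}(Y)$, where $Y$ is the reward. The report consists of independent bits $\xi(j,y)$ for $(j,y)\in\mathcal J\times\{0,1\}$. A bit has mean $1/2$ if $(J,Y')=(j,y)$, and mean $b=1/(e^\varepsilon+1)$ otherwise.

This is the optimized unary encoding of Wang et al. (2017). It is $\varepsilon$-LDP, because the likelihood ratio against $J=\varnothing$ always lies in $[(1+e^{-\varepsilon})/2,(1+e^\varepsilon)/2]$. The variable $\tilde\xi=(\xi-b)/(1/2-b)$ is unbiased for $\mathbf 1\{(J,Y')=(j,y)\}$.

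Fix a label $j$ and independent users $i$ with budgets $\varepsilon_i$. Given *nominal probabilities* $q_i\in[0,1]$, set $\omega_i=1\wedge\psi_{\varepsilon_i}q_i$ and
$$
\Phi=\sum_i\omega_iq_i=\sum_i\phi_{\varepsilon_i}(q_i),\qquad
V=\sum_i\omega_i\tilde\xi_i(j,1),\qquad
W=\sum_i\omega_i\{\tilde\xi_i(j,0)+\tilde\xi_i(j,1)\}.
$$
For $\Phi>0$, the estimator is
$$
\hat f=\begin{cases}(0\vee V/W)\wedge1,& W\ge\Phi/2,\\ 1,&\text{otherwise.}\end{cases} \tag{5}
$$

**Proposition 2.7.** Let $p_i=\mathbb P(J_i=j)$, and suppose $\mathbb E[Y_i\mid J_i=j]\in[a_-,a_+]\subseteq[0,1]$ whenever $p_i>0$. For every $u>0$,
$$
\mathbb P(\hat f<a_--u)\le e^{-\Phi u^2/1000}.
$$
If also $p_i\ge q_i$ for all $i$, then $\mathbb P(\hat f>a_++u)\le2e^{-\Phi u^2/1000}$.

The first inequality needs no lower bound on $p_i$, so optimism is preserved even in empty bins.

#### 2.3.4 Selecting Arms and Refining Bins

Given an integer $L\ge0$, set
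$$
w_\ell=1+(d+2)(L-\ell)_+,\qquad N_\ell=\Big\lceil\frac{1000\,w_\ell}{s_\ell^2\,\phi_\varepsilon(\underline c(s_\ell/2)^d)}\Big\rceil.
$$

**Algorithm 1.** The inputs are $L$, a starting depth $\ell_0$ and initial bounds $U_k^0$. The defaults are $\ell_0=0$ and $U_k^0\equiv\infty$. For each arm $k$, let $\mathcal B_k$ contain all bins of depth $\ell_0$, and let $U_k=U_k^0$. In each round $t$:

1. Call $(k,B)$, with $B\in\mathcal B_k$, a *candidate* if $U_k(x')=\max_{k'}U_{k'}(x')$ for some $x'\in B$.
2. Scan the candidates in order of decreasing side. *Select* a candidate if its enlargement is disjoint from those of the pairs already selected in this round.
3. *Attach* each $x\in\mathcal X$ to a selected pair $(k,B)$ with $\operatorname{dist}(x,B)\le3\operatorname{side}(B)$. Points of a selected $B^+$ are attached to that pair. Set $\pi_t(x)=k$.
4. The user pulls $\pi_t(X_t)$ and reports as in Section 2.3.3. The label is the selected pair with $X_t\in B^+$, or $\varnothing$ if there is none.
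5. When a pair $(k,B)$ of depth $\ell$ has been selected $N_\ell$ times, compute $\hat f_k(B)$ by (5) from those rounds, with $q_i=\underline c(s_\ell/2)^d$. Put $\bar U_k(B)=\hat f_k(B)+3Hs_\ell$. Replace $U_k$ by $U_k\wedge\bar U_k(B)$ on $B$, and replace $B$ in $\mathcal B_k$ by its $2^d$ children.

Step 3 is possible by the Vitali covering argument. Every $x$ lies in a candidate bin $B_x$, and $B_x^+$ meets $B^+$ for some selected $B$ that is at least as large. Hence $\operatorname{dist}(x,B)\le2\operatorname{side}(B_x)+\operatorname{side}(B)$.

#### 2.3.5 Summary and Discussion

In the elimination policies of Perchet and Rigollet (2013) and Ma et al. (2025), an overestimate of any one arm can remove the best arm. In Algorithm 1, an overestimate only causes more sampling of that arm. Lasting damage requires an underestimate of one fixed optimal arm, so the confidence level need not grow with $K$. The algorithm uses $n$, $C_L$ and $\underline c$, but not $\beta$, $C_\beta$ or $S$.

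## 3 Auxiliary Data and the Jump-start

### 3.1 Preliminaries

For $m\in[M]$, dataset $m$ has $n_m$ i.i.d. records $(X,A,Y^{(A)})$, independent of all other data. Here $X\sim\mathrm Q_m$, the arm is drawn from a behavior policy $\mu_m(\cdot\mid X)$, and the rewards have the same conditional law as under $\mathrm P$. Before the target users arrive, each record may be queried once through an $\varepsilon_m$-LDP channel, which may depend on earlier reports. These policies form the class $\Pi(\varepsilon,\varepsilon_1,\dots,\varepsilon_M)$.

The class $\Lambda(K,\beta,\gamma,\kappa)$ requires $\mathrm P\in\Lambda(K,\beta)$ and
$$
\mathrm Q_m(\mathbb B(x,r))\ge C_\gamma r^{\gamma_m}\mathrm P_X(\mathbb B(x,r)),\qquad \mu_m(k\mid x)\ge\kappa_m/K \tag{6}
$$
for all $x\in\mathcal X$, $r\in(0,1]$, $k$ and $m$. Here $C_\gamma\in(0,1]$, the $\gamma_m\in[0,\bar\gamma]$ are transfer exponents (Kpotufe and Martinet, 2021), and the $\kappa_m\in[0,1]$ are exploration coefficients (Cai et al., 2024).

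### 3.2 Minimax Regret

We measure the information per arm at scale $h$ in the target and auxiliary data by
$$
I_{\mathrm P}(h)=\frac nK\,h^2\phi_\varepsilon(h^d),\qquad
I_{\mathrm Q}(h)=h^2\sum_{m=1}^Mn_m\,\phi_{\varepsilon_m}\Big(\frac{\kappa_mh^{d+\gamma_m}}K\Big).
$$
Let $\rho(h)=I_{\mathrm P}(h)+1/K$ and define
$$
h_*=\max\big\{h\in(0,1]:\ \rho(h)\,e^{I_{\mathrm Q}(h)}\le1\big\}. \tag{7}
$$
The function $\rho e^{I_{\mathrm Q}}$ is continuous and increases from $1/K$, so it equals one at $h_*$ whenever $h_*<1$. When $M=0$, (2) gives $h_0/2\le h_*\le h_0$.

**Theorem 3.1 (Lower bound).** Suppose that (3) holds and $C_\gamma\le\frac12(16\sqrt d)^{-d}$. For all $K\ge2$, $M\ge0$, sample sizes and budgets in $(0,\infty]$,
$$
\inf_{\pi\in\Pi(\varepsilon,\varepsilon_1,\dots,\varepsilon_M)}\ \sup_{\Lambda(K,\beta,\gamma,\kappa)}\mathbb ER_n(\pi)\ge c\,nh_*^{1+\beta}.
$$

**Theorem 3.2 (Upper bound).** Algorithm 2 below belongs to $\Pi(\varepsilon,\varepsilon_1,\dots,\varepsilon_M)$ and satisfies
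$$
\sup_{\Lambda(K,\beta,\gamma,\kappa)}\mathbb ER_n(\pi)\le C\,nh_*^{1+\beta}.
$$

For fixed $K$ and $M$ and budgets at most one, this is the rate of Ma et al. (2025) without its logarithmic gap. For growing $K$, the two kinds of information do not simply add.

**Corollary 3.3.** Under the conditions of Theorem 3.1, let all $\gamma_m=0$ and all budgets be at most one. Put $N_{\mathrm P}=n\psi_\varepsilon/K$ and $N_{\mathrm Q}=\sum_m\kappa_m^2n_m\psi_{\varepsilon_m}/K^2$. The minimax regret is of order
$$
n\Big[1+N_{\mathrm P}+\frac{N_{\mathrm Q}}{\log\{K\wedge(2+N_{\mathrm Q}/N_{\mathrm P})\}}\Big]^{-\frac{1+\beta}{2+2d}}.
$$

Equation (7) has a simple interpretation. At scale $h$, the target users can examine about a fraction $\rho(h)$ of the arms. The logs must reduce the set of plausible arms to that fraction, which takes information of order $\log(1/\rho(h))$.

### 3.3 Upper Bound Methodology

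We use the jump-start idea of Ma et al. (2025), but query all auxiliary users at a single depth $L$. Write $h=2^{-L}$. Color the bins of depth $L$ by their integer coordinates modulo four, so that bins of the same color have disjoint enlargements.

An auxiliary user draws one of the $4^d$ colors uniformly. The label is $(A,B)$ if $X\in B^+$ for a bin $B$ of that color, and $\varnothing$ otherwise. In dataset $m$, the label $(k,B)$ thus has probability
$$
p_m(k,B)=4^{-d}\int_{B^+}\mu_m(k\mid x)\,d\mathrm Q_m(x).
$$
Call $(q_1,\dots,q_M)$ *valid* if $q_m\le p_m(k,B)$ for all $m$, all $k$ and all $B$ within distance $h/2$ of $S$. Define
$$
\Gamma=h^2\sum_mn_m\phi_{\varepsilon_m}(q_m).
$$
By (6) and (2), the choice
$$
q_m=4^{-d}\,\underline c\,C_\gamma\,(h/2)^{d+\gamma_m}\kappa_m/K \tag{8}
$$
is valid and gives $\Gamma\ge cI_{\mathrm Q}(h)$.

The *jump-start* computes $\hat f_k^{\mathrm Q}(B)$ by (5) from all auxiliary reports and sets $U_k^0=\hat f_k^{\mathrm Q}(B)+3Hh$ on $B$. It then runs Algorithm 1 from depth $\ell_0=L+3$.

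**Algorithm 2.** Let $L=\lfloor\log_2(1/h_*)\rfloor$. If $I_{\mathrm Q}(2^{-L})<1/2$, run Algorithm 1 with its defaults. Otherwise run the jump-start with (8).

Algorithm 2 uses $\gamma$, $C_\gamma$ and $\kappa$. A pilot stage can replace this knowledge.

**Theorem 3.4 (Adaptation).** Suppose that $M\ge1$ and $S$ is known, for example $S=\mathcal X$. There is a policy in $\Pi(\varepsilon,\varepsilon_1,\dots,\varepsilon_M)$ that uses none of $\beta,C_\beta,\gamma,C_\gamma,\kappa$ and satisfies the bound of Theorem 3.2 whenever $M\log(2KM)\le1/h_*$.

For fixed $K$ and $M$, this condition fails only when $h_*$ is bounded below by a constant.

## 4 Conclusions and Discussions

The minimax expected regret of locally private Lipschitz contextual bandits is of order $nh_*^{1+\beta}$, with $h_*$ given by (7). Privacy enters only through $\phi_\varepsilon(p)$, which acts as the effective probability of an event of probability $p$.

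We have not optimized numerical constants or evaluated the policies empirically. The policies need bounds on $C_L$ and $\underline c$. We leave open adaptation to the transfer parameters outside the conditions of Theorem 3.4, and the case of smoother reward functions.

# Supplement

## A Error Analysis

**Proof of Proposition 2.7.** For a user with budget $\varepsilon$, let $\lambda=1/2-b$. Direct calculation gives $b/\lambda^2=4/\psi_\varepsilon$ and $1/\lambda\le2+4/\psi_\varepsilon$. The variance of a bit is at most its mean, so
$$
\sum_{y=0}^1\operatorname{Var}\tilde\xi_i(j,y)\le\frac{2b}{\lambda^2}+\frac{p_i}\lambda\le\frac{12}{\psi_{\varepsilon_i}}+2p_i.
$$
Let $\Psi=\mathbb EW=\sum_i\omega_ip_i$ and $\Sigma=\Phi\vee\Psi$. For $|c_0|,|c_1|\le1$, consider
$$
D=\sum_i\omega_i\{c_0\tilde\xi_i(j,0)+c_1\tilde\xi_i(j,1)\}.
$$
Since $\omega_i\le1$ and $\omega_i/\psi_{\varepsilon_i}\le q_i$, we have $\operatorname{Var}D\le24\Phi+4\Psi\le28\Sigma$. Each summand has range at most $2\omega_i/\lambda\le12$. Bernstein's inequality gives, for $0<u\le1$,
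$$
\mathbb P(D-\mathbb ED\ge u\Sigma/4)\le e^{-\Sigma u^2/928}\le e^{-\Phi u^2/1000}. \tag{9}
$$

For the first claim, we may assume $v=a_--u>0$. The event $\hat f<v$ implies both $W\ge\Phi/2$ and $vW-V>0$. If $\Psi\le\Phi/4$, apply (9) to $W$. Otherwise $\mathbb E(vW-V)\le-u\Psi\le-u\Sigma/4$, and we apply (9) to $vW-V$.

For the second claim, we may assume $v=a_++u<1$, and now $\Sigma=\Psi$. The event $\hat f>v$ implies $W<\Psi/2$ or $V-vW>0$. Since $\mathbb E(V-vW)\le-u\Sigma$, (9) bounds the probability of each. ∎

In a round in which $(k,B)$ is selected, arm $k$ is played on all of $B^+$. Given the past, the two bits with label $(k,B)$ therefore have a law that depends only on $(k,B)$. Selection is determined by the past. Hence these pairs of bits form an i.i.d. sequence, once we complete it with independent copies after the horizon. This defines $\bar U_k(B)$ for every pair of depth $\ell\ge\ell_0$, whether or not the algorithm computes it.

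We apply Proposition 2.7 with $a_-=\inf_{B^+}f_k$, $a_+=\sup_{B^+}f_k$ and $\Phi/1000\ge w_\ell/s_\ell^2$. Since $\sup_Bf_k\le a_-+2Hs_\ell$, for $u\ge0$ we obtain
$$
\mathbb P\big(\bar U_k(B)<\sup_Bf_k-u\big)\le e^{-w_\ell(1+u/s_\ell)^2}. \tag{10}
$$
If $x\in S$ and $\operatorname{dist}(x,B)\le s_\ell/2$, then $p_i\ge q_i$ and $a_+\le f_k(x)+3Hs_\ell$. Thus
$$
\mathbb P\big(\bar U_k(B)>f_k(x)+6Hs_\ell+u\big)\le2e^{-w_\ell u^2/s_\ell^2}. \tag{11}
$$
For valid $(q_m)$, the same argument proves (10) and (11) for the jump-start bounds $U_k^0$, with $h$ in place of $s_\ell$ and $\Gamma/1000$ in place of $w_\ell$.

## B Proof of the Lower Bounds

Theorem 2.5 is the case $M=0$ of Theorem 3.1. We combine a bump construction of the kind used by Audibert and Tsybakov (2007) with a stopping rule and Fano's inequality in the form of Gerchinovitz et al. (2020). The following lemma is a version of a contraction inequality of Asoodeh and Zhang (2024).

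**Lemma B.1.** If $\mathrm{TV}(\mathsf P,\mathsf P')\le\delta p$ and $\chi^2(\mathsf P\|\mathsf P')\le4\delta^2p$, then every $\varepsilon$-LDP channel satisfies $\mathrm{KL}(\mathsf{MP}\|\mathsf{MP}')\le4\delta^2\phi_\varepsilon(p)$.

*Proof.* Data processing gives the bound $4\delta^2p$. For $\varepsilon<\infty$, write $\mathsf P-\mathsf P'=v(\mathsf P_1-\mathsf P_0)$, where $\mathsf P_0,\mathsf P_1$ are probability measures and $0\le v\le\delta p$. The output densities $m_0,m_1,m'$ of $\mathsf P_0,\mathsf P_1,\mathsf P'$ have pairwise ratios at most $e^\varepsilon$. Hence
$$
|m_1-m_0|\le(e^\varepsilon-1)m',\qquad |m_1-m_0|\le\frac{e^\varepsilon-1}{e^\varepsilon+1}(m_0+m_1).
$$
Multiplying these bounds gives $\mathrm{KL}\le\chi^2=v^2\int(m_1-m_0)^2/m'\le2\psi_\varepsilon\delta^2p^2$. ∎

**Proof of Theorem 3.1.**

*Step 1: the instances.* Let $\eta\le1/(4\sqrt d)$ be a small constant, and choose a dyadic $s\in(\eta h_*/2,\eta h_*]$. Let $z_j$, $j\le s^{-d}$, be the centers of the bins of side $s$. Put
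$$
g_j(x)=1\wedge(2-8\|x-z_j\|_\infty/s)_+,\qquad \delta=(1\wedge C_L)s/8,\qquad J_0=\lceil s^{\beta-d}\rceil.
$$
For $\theta\in[K]^{J_0}$, let the rewards be Bernoulli with means
$$
f_1=\frac12+\frac\delta2\sum_{j\le J_0}g_j,\qquad f_k=\frac12+\delta\sum_{j\le J_0}g_j\mathbf 1\{\theta_j=k\}\quad(k\ge2).
$$
These functions are $C_L$-Lipschitz. For $j\le J_0$, the best arm on $\{g_j>0\}$ is $\theta_j$, with margin $\delta g_j/2$. Elsewhere all arms tie.

Let $\mathrm P_X$ be uniform on $\mathcal X$ if $\beta\le1$, and uniform on $\bigcup_{j\le s^{-d}}\{g_j=1\}$ if $\beta>1$. Let $\mathrm U$ be uniform on the set where all $s^{-d}$ functions $g_j$ vanish, and set
$$
\mathrm Q_m=\sigma_m\mathrm P_X+(1-\sigma_m)\mathrm U,\qquad \sigma_m=\tfrac12(4\sqrt d\,s)^{\gamma_m}.
$$
Take $\mu_m(k\mid x)=\kappa_m/K$ for $k\ge2$, with the remaining mass on arm 1.

*Step 2: membership in the class.* For both choices of $\mathrm P_X$, we have $\mathrm P_X(0<g_j\le v)\le ds^dv^\beta$ for all $v>0$. The margin probability is thus at most $J_0ds^d(2\Delta/\delta)^\beta\le C_\beta\Delta^\beta$, by (3) and $J_0\le2s^{\beta-d}$.

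The density of $\mathrm P_X$ is at most $4^d$, so $\mathrm P_X(\mathbb B(x,r))\le(8r)^d$. For the lower bounds on mass there are two cases.

- Let $r\le4\sqrt d\,s$. For $x\in S$, the ball contains a cube of side $r/(16\sqrt d)$ inside $S$, where the density is at least one. Also $\sigma_m\ge r^{\gamma_m}/2$.
- Let $4\sqrt d\,s<r\le1$. For any $x\in\mathcal X$, the ball contains at least $\{r/(2\sqrt d\,s)\}^d$ whole bins. Each has mass $s^d$ under both $\mathrm P_X$ and $\mathrm U$.

Assumption 2.3 and (6) follow in both cases.

*Step 3: a stopped comparison.* Fix $j\le J_0$ and all other coordinates of $\theta$. Let $\mathbb P_k$ be the law of the history when $\theta_j=k$. Define
$$
\bar p=\int g_j\,d\mathrm P_X\in[4^{-d}s^d,s^d],\qquad p_{t,k}=\mathbb E[g_j(X_t)\mathbf 1\{A_t=k\}\mid\mathcal F_{t-1}].
$$
As a function of the history, $p_{t,k}$ does not depend on $\theta$, and $\sum_kp_{t,k}=\bar p$.

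Let $k_0=\lceil K\rho(h_*)/4\rceil$. Since $1/K\le\rho(h_*)\le1$, we have $k_0/K\le\frac12\wedge\rho(h_*)$. By (7),
$$
G:=\log(K/k_0)\ge(\log2)\vee I_{\mathrm Q}(h_*).
$$
Consider the events $E_k=\{\sum_{t\le n}p_{t,k}>n\bar p/(k_0+1)\}$. At most $k_0$ of them can occur together, so
$$
\bar v_1:=\frac1K\sum_k\mathbb P_1(E_k)\le e^{-G}.
$$

For $k\ge2$, stop the interaction just before the first target user $t$ with $\sum_{i\le t}p_{i,k}>n\bar p/(k_0+1)$. This is decided by $\mathcal F_{t-1}$, and $E_k$ is the event that the stop occurs.

The instances $\theta_j=k$ and $\theta_j=1$ differ only in the mean of arm $k$ on $\{g_j>0\}$, which is $1/2+\delta g_j$ and $1/2$ respectively. Lemma B.1 therefore applies to target user $t$ with $p=p_{t,k}$, and to a user of dataset $m$ with $p=\sigma_m\bar p\kappa_m/K$. By (2), $\phi_\varepsilon(p_{t,k})\le\phi_\varepsilon(\bar p)p_{t,k}/\bar p$.

Write $\mathrm{kl}$ for the divergence between Bernoulli laws. The chain rule for the stopped history and data processing give
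$$
\begin{aligned}
\mathrm{kl}\big(\mathbb P_k(E_k),\mathbb P_1(E_k)\big)
&\le4\delta^2\Big\{\sum_mn_m\phi_{\varepsilon_m}\Big(\frac{\sigma_m\bar p\kappa_m}{K}\Big)+\frac{n\phi_\varepsilon(\bar p)}{k_0+1}\Big\}\\
&\le C\{I_{\mathrm Q}(s)+KI_{\mathrm P}(s)/k_0\}\\
&\le C\eta^2\{I_{\mathrm Q}(h_*)+4\}.
\end{aligned}
$$
Choose $\eta$ so that the last expression is at most $G/4$. For $k=1$ the left side is zero.

*Step 4: the regret.* Let $\bar v=K^{-1}\sum_k\mathbb P_k(E_k)$. Joint convexity gives $\mathrm{kl}(\bar v,\bar v_1)\le G/4$. If $\bar v\ge7/8$, the binary entropy of $\bar v$ is below $0.38$, and so
$$
\mathrm{kl}(\bar v,\bar v_1)\ge\tfrac78G-0.38>G/4,
$$
because $G\ge\log2$. Hence $\bar v<7/8$.

When $\theta_j=k$ and $E_k$ fails, the regret on $\{g_j>0\}$ is at least $\frac\delta2\sum_t(\bar p-p_{t,k})\ge\delta n\bar p/4$. Averaging over a uniform $\theta$ and summing over $j$, the expected regret is at least
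$$
J_0\,\delta n\bar p/32\ge c\,ns^{1+\beta}\ge c'\,nh_*^{1+\beta}.\qquad ∎
$$

## C Proof of the Upper Bounds

Every user sends at most one report, through the channel of Section 2.3.3, so all our policies meet the privacy constraints.

**Proposition C.1.** Fix $a\in(0,1]$ and $h=2^{-L}$. The expected regret is at most $C_anh^{1+\beta}$ in each of the following cases, where $C_a$ may also depend on $a$.

(a) Algorithm 1 runs with its defaults, and $I_{\mathrm P}(h)\ge a$.

(b) The jump-start runs with valid $(q_m)$, and $\Gamma\ge a\{1\vee\log(1/\rho(h))\}$.

*Proof.* Let $\nu(s)=1/\{s^2\phi_\varepsilon(s^d)\}$, so that $I_{\mathrm P}(h)=n/\{K\nu(h)\}$. By (2),
$$
N_\ell\le Cw_\ell\,\nu(s_\ell),\qquad \tau^{d+2}\le\nu(s)/\nu(\tau s)\le\tau^{2d+2}\quad(\tau\ge1). \tag{12}
$$
Fix $x\in S$, an arm $k^*$ that is optimal at $x$, and $u\ge h$. Call arm $k$ *bad* if $f_{k^*}(x)-f_k(x)>15Hu$. Let $T(x,u)$ be the number of rounds in which $\pi_t(x)$ is bad. With $y=u/h$, we will show
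$$
\mathbb ET(x,u)\le C_a\,n\,y^{-(d+3/2)}. \tag{13}
$$
We may assume $u\le1/15$, since otherwise no arm is bad. Put $y_\ell=u/s_\ell$. As $y_\ell$ doubles with $\ell$, any sum $\sum_\ell y_\ell^{\,r}(1+y_\ell)^{r'}e^{-cy_\ell^2}$ with $r>0$ is bounded uniformly in $u$.

*Step 1: optimism for one arm.* Let $F$ be the event that some bin $B$ within distance $u$ of $x$ has $\bar U_{k^*}(B)<\sup_Bf_{k^*}-u$. In case (b), include the same failure of $U^0_{k^*}$ on bins of depth $L$.

At depth $\ell$, at most $(2+2y_\ell)^d$ bins are within distance $u$ of $x$. Moreover,
$$
e^{-w_\ell(1+y_\ell)^2}\le e^{-w_\ell}e^{-y_\ell^2},\qquad e^{-w_\ell}\le(h/s_\ell)^{d+2}=(y_\ell/y)^{d+2}.
$$
Thus (10) yields
$$
\mathbb P(F)\le y^{-(d+2)}\sum_\ell y_\ell^{d+2}(2+2y_\ell)^de^{-y_\ell^2}+(2+2y)^de^{-ay^2/1000}\le C_ay^{-(d+2)}.
$$
Since $T\le n$, the contribution of $F$ is within the bound (13).

*Step 2: when a bad arm can be played.* Suppose $F$ does not occur. Suppose $x$ is attached to $(k,B)$, where $k$ is bad and $B$ has depth $\ell$ with $y_\ell\ge4$. Let $x'\in B$ be a point at which $k$ maximizes the current bounds. Then $\|x-x'\|_\infty\le4s_\ell\le u$. The value $U_{k^*}(x')$ is either infinite or a minimum of bounds from bins containing $x'$. Therefore
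$$
U_k(x')\ge U_{k^*}(x')\ge f_{k^*}(x')-u>f_k(x)+13Hu. \tag{14}
$$
Since $\operatorname{dist}(x,B)\le3s_\ell$, every ancestor of $B$ of depth $\ell'\le\ell-3$ is within distance $s_{\ell'}/2$ of $x$.

If $\ell\ge\ell_0+3$, the bound of the ancestor of depth $\ell-3$ has already entered $U_k$. As $s_{\ell-3}\le2u$, (14) implies the event
$$
O_{k,\ell}=\big\{\text{some }B'\text{ of depth }\ell-3\text{ within }s_{\ell-3}/2\text{ of }x\text{ has }\bar U_k(B')>f_k(x)+6Hs_{\ell-3}+u\big\}.
$$
By (11), $\mathbb P(O_{k,\ell})\le2\cdot3^de^{-y_\ell^2/64}$. If $y_\ell<4$ or $\ell<\ell_0+3$, define $O_{k,\ell}$ to be the sure event.

The point $x$ can be attached to at most $8^d$ bins of each depth, and each pair is selected at most $N_\ell$ times. So outside $F$, a bad arm $k$ satisfies
$$
\#\{t:\pi_t(x)=k\}\le8^d\sum_{\ell\ge\ell_0}N_\ell\mathbf 1(O_{k,\ell}). \tag{15}
$$

*Step 3: case (a).* Here $\ell_0=0$, and $\ell<3$ implies $y_\ell<4$. Hence $\mathbb P(O_{k,\ell})\le Ce^{-y_\ell^2/64}$ for all $\ell$. By (12) and the definition of $w_\ell$,
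$$
\nu(s_\ell)\le\nu(h)\,y^{-(d+2)}\big(y_\ell^{d+2}+y_\ell^{2d+2}\big),\qquad
w_\ell\le C(1+s_\ell/h)^{1/2}\le Cy^{1/2}(1+1/y_\ell)^{1/2}.
$$
The right side of (15) therefore has mean at most $C\nu(h)y^{-(d+3/2)}$. Summing over the bad arms and using $K\nu(h)\le n/a$ proves (13).

*Step 4: case (b).* Now $\ell\ge L+3$, so $y_\ell\ge8$ and (14) applies at every depth. Consider the ancestor of $B$ of depth $L$. Outside $F$, a bad arm $k$ is played at $x$ only on the event
$$
O_k=\big\{U_k^0>f_k(x)+6Hh+u\text{ on some bin of depth }L\text{ within }h/2\text{ of }x\big\}.
$$
By the jump-start version of (11), $\mathbb P(O_k)\le2\cdot3^de^{-\Gamma y^2/1000}$.

For $\ell=L+i$ with $i\ge3$, we have $N_\ell\le C2^{(2d+2)i}\nu(h)$ and $\mathbb P(O_{k,\ell})\le C\exp(-4^{i-3})$. Also $\mathbb P(O_k\cap O_{k,\ell})\le\{\mathbb P(O_k)\mathbb P(O_{k,\ell})\}^{1/2}$. Combining (15) with the trivial bound $n$, the expected number of plays of $k$ at $x$ outside $F$ is at most $C\{n\wedge\nu(h)\}\mathbb P(O_k)^{1/2}$.

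Since $K\{n\wedge\nu(h)\}\le2n/\rho(h)$, the total over the bad arms is at most
$$
Cn\,\rho(h)^{-1}e^{-\Gamma y^2/2000}.
$$
If $y^2\ge4000/a$, the condition on $\Gamma$ bounds this by $Cne^{-ay^2/4000}$. For smaller $y$, use $T\le n$. This proves (13).

*Step 5: the margin.* Let $\Delta_i=15H2^ih$. At $x$, plays with gap in $(0,\Delta_0]$ cost at most $n\Delta_0$. Plays with gap in $(\Delta_i,\Delta_{i+1}]$ cost at most $\Delta_{i+1}T(x,2^ih)$. An arm with gap in $(0,\Delta]$ exists only where $0<f_{(1)}-f_{(2)}\le\Delta$. Integrating over $x$ gives
$$
\mathbb ER_n\le C_\beta n\Delta_0^{1+\beta}+C_an\sum_{i\ge0}2^{-i(d+3/2)}\Delta_{i+1}^{1+\beta}\le C_a'\,nh^{1+\beta},
$$
because $\beta\le d$. ∎

**Proof of Theorem 2.6.** The case $h_0=1$ is trivial. Otherwise $h\in[h_0,2h_0)$ and $I_{\mathrm P}(h)\ge1$, so Proposition C.1(a) applies.

For the second statement, only depths with $N_\ell\le n$ can be completed. Since $N_\ell\ge2^{d\ell}$, these depths contain at most $2Kn$ pairs. By Proposition 2.7, with probability at least $1-6Kne^{-w}=1-\alpha$, all such pairs satisfy:

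- $\bar U_k(B)\ge\sup_Bf_k$;
- $\hat f_k(B)\le\sup_{B^+}f_k+s_\ell$, provided that $\mathrm P_X(B^+)\ge\underline c(s_\ell/2)^d$.

On this event, the derivation of (14) is valid for every $x\in S$ and $u\le1/15$. If $y_\ell\ge8$, the ancestor of depth $\ell-3$ gives $U_k(x')\le f_k(x)+7Hu$, which contradicts (14). Hence, simultaneously for all such $x$ and $u$,
$$
T(x,u)\le8^dK\sum_{\ell:\,y_\ell<8}N_\ell\le CKw\,\nu(u).
$$
Let $h$ solve $Kw\nu(h)=n$. If $h\ge1$, the claim is trivial. Otherwise (12) gives $T(x,u)\le Cn(h/u)^{d+2}$ for $u\ge h$, and Step 5 applies pathwise. ∎

**Proof of Theorem 3.2.** We may assume $h_*<1$. Then $h\in[h_*,2h_*)$ and $\rho(h)e^{I_{\mathrm Q}(h)}\ge1$. If $I_{\mathrm Q}(h)<1/2$, then
$$
I_{\mathrm P}(h)\ge e^{-1/2}-1/2>1/10,
$$
and Proposition C.1(a) applies. Otherwise $\Gamma\ge cI_{\mathrm Q}(h)\ge\frac c2\{1\vee\log(1/\rho(h))\}$, and Proposition C.1(b) applies. ∎

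**Proof of Corollary 3.3.** For $\varepsilon\le1$ and $p\le1$, we have $\phi_\varepsilon(p)=\psi_\varepsilon p^2$. Thus $h_*^{2+2d}=1\wedge z$, where
$$
(N_{\mathrm P}z+1/K)\,e^{N_{\mathrm Q}z}=1.
$$
If $N_{\mathrm Q}\le N_{\mathrm P}$, substitution shows that $1/5\le N_{\mathrm P}z\le1$. Otherwise let $R=K\wedge(2+N_{\mathrm Q}/N_{\mathrm P})$. Then $N_{\mathrm P}/N_{\mathrm Q}\le3/R$ and $1/K\le1/R\le1/K+N_{\mathrm P}/N_{\mathrm Q}$. Substitution now shows that $\frac15\log R\le N_{\mathrm Q}z\le2\log R$. In both cases the stated order follows. ∎

## D Proof of Theorem 3.4

*The policy.* For each depth $\ell\ge0$, reserve
$$
n_{m,\ell}=\Big\lfloor\frac{n_m}{2(\ell+1)(\ell+2)}\Big\rfloor
$$
users of dataset $m$, who report as in Section 3.3 at depth $\ell$. This leaves $n_m'\ge n_m/2$ unused records.

Let $p_{m,\ell}$ be the minimum of $p_m(k,B)$ over all arms and all bins of depth $\ell$ within distance $s_\ell/2$ of $S$. Let $\hat p_{m,\ell}$ be the minimum, over the same labels $j$, of the sample mean of $\tilde\xi(j,0)+\tilde\xi(j,1)$.

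Put $\zeta_\ell=1000\log(2KM\,2^{(2d+1)\ell})$. If the equation $n_{m,\ell}\phi_{\varepsilon_m}(t)=\zeta_\ell$ has a solution $t=t_{m,\ell}\in(0,1]$, set
$$
\hat q_{m,\ell}=\{1\wedge(\hat p_{m,\ell}/2)\}\,\mathbf 1\{\hat p_{m,\ell}\ge2t_{m,\ell}\}.
$$
Otherwise set $\hat q_{m,\ell}=0$. Let $\hat\Gamma_\ell=s_\ell^2\sum_mn_m'\phi_{\varepsilon_m}(\hat q_{m,\ell})$.

Take $L$ to be the largest $\ell$ such that
$$
I_{\mathrm P}(s_\ell)\ge1/10\qquad\text{or}\qquad\hat\Gamma_\ell\ge1\vee\log(1/\rho(s_\ell)). \tag{16}
$$
Only finitely many depths qualify. If none does, play arbitrarily. If the first condition holds at $L$, run Algorithm 1 with its defaults. Otherwise run the jump-start on the unused records with $q_m=\hat q_{m,L}$.

*Accuracy of the pilot.* Apply (9) to $\pm W$ with $u=1$ and $q_i=t_{m,\ell}$, and take a union bound over datasets and labels. The maps $p\mapsto p\pm(p\vee t)/4$ are increasing, so the resulting bounds pass to the minima. With probability at least $1-2^{-(d+1)\ell}$, we therefore have
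$$
|\hat p_{m,\ell}-p_{m,\ell}|\le(p_{m,\ell}\vee t_{m,\ell})/4
$$
for every $m$ for which $t_{m,\ell}$ exists. Call this event $\mathcal E_\ell$.

On $\mathcal E_\ell$ we have $\hat q_{m,\ell}\le p_{m,\ell}$, so the nominal probabilities are valid. If $p_{m,\ell}\ge3t_{m,\ell}$, then also $\hat q_{m,\ell}\ge3p_{m,\ell}/8$. In all other cases $n_{m,\ell}\phi_{\varepsilon_m}(p_{m,\ell})\le9\zeta_\ell$, and hence
$$
n_m\phi_{\varepsilon_m}(p_{m,\ell})\le C(\ell+1)^3\log(2KM).
$$
Now $p_{m,\ell}$ is at least the value (8) at $h=s_\ell$. Using $s_\ell(\ell+1)^3\le C$ and $M\log(2KM)\le1/h_*$, we obtain
$$
\hat\Gamma_\ell\ge c_1I_{\mathrm Q}(s_\ell)-C_1s_\ell/h_*\qquad\text{on }\mathcal E_\ell. \tag{17}
$$

*The selected depth.* Choose a constant $\tau_0\ge2$ such that $c_1\tau^3-2C_1\tau\ge2$ for all $\tau\ge\tau_0$. If $\tau_0h_*>1$, the regret bound is trivial. Otherwise choose $\ell_1$ with $s_{\ell_1}=\tau h_*$ for some $\tau\in[\tau_0,2\tau_0)$.

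If $I_{\mathrm Q}(h_*)<1/2$, then $I_{\mathrm P}(s_{\ell_1})\ge1/10$, as in the proof of Theorem 3.2. If $I_{\mathrm Q}(h_*)\ge1/2$, we use $I_{\mathrm Q}(s_{\ell_1})\ge\tau^3I_{\mathrm Q}(h_*)$, which follows from (2). Then (17) and (7) give, on $\mathcal E_{\ell_1}$,
$$
\hat\Gamma_{\ell_1}\ge2I_{\mathrm Q}(h_*)\ge1\vee\log(1/\rho(s_{\ell_1})).
$$
In both cases $\ell_1$ satisfies (16).

On $\bigcap_{\ell\ge\ell_1}\mathcal E_\ell$, we thus have $L\ge\ell_1$ and valid nominal probabilities. The unused records and the target users are independent of the pilot. Conditionally on the pilot, Proposition C.1 with $a=1/10$ bounds the expected regret by $Cns_{\ell_1}^{1+\beta}\le C'nh_*^{1+\beta}$.

The complementary event has probability at most $2s_{\ell_1}^{d+1}\le Ch_*^{1+\beta}$, and on it the regret is at most $n$. ∎
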